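# Budget-Balanced Mechanism Design for Maximum Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Angel and Bampis, valuations and payments are $k$-dimensional vectors, and a mechanism is *truthful* if no lie gives an agent a utility vector that dominates her honest one. We ask when such a mechanism can pay for itself. We consider $n\ge2$ agents with arbitrary signed valuations, who choose one of $m$ projects or none. The choice is *efficient* if its total value is weakly nondominated. For integer valuations, we show that a deterministic, truthful, individually rational, efficient and exactly budget-balanced mechanism exists if and only if $k>m(n-1)$. For real valuations, the same condition is necessary and sufficient once we allow an arbitrarily small additive loss of efficiency and only forbid deficits. Some loss is then unavoidable. Below the threshold, the impossibility extends to truthfulness in expectation and, for a suitable independent prior, to Bayesian truthfulness. We also determine the exact efficiency guarantee of lotteries over deterministic, truthful, individually rational, no-deficit mechanisms, for all $n\ge 2$, $m$ and $k$.

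## 1 Introduction

A mechanism that elicits private information must leave the agents some profit, and the total may exceed the value that the mechanism creates. Efficiency, truthfulness, voluntary participation and budget balance are therefore incompatible in general [Green and Laffont, 1979; Myerson and Satterthwaite, 1983]. These results assume that value is measured on a single scale. Angel and Bampis [2019] introduced mechanisms in which values and payments have $k$ coordinates, which can be seen as currencies with no exchange rate. Their designer only collects payments, so the budget plays no role in their work.

As an illustrating example, consider a buyer with value $v=(v^1,v^2)$ and a seller with cost $c=(c^1,c^2)$. Let them trade whenever $v$ exceeds $c$ in both coordinates, at the price $(c^1,v^2)$. The buyer receives the whole surplus in the first currency, and the seller receives it in the second. The budget is balanced, and neither agent can gain in both currencies by lying. This rule is not yet truthful, since the buyer can lower $v^2$ without losing anything in the first currency. It suggests, however, that additional currencies can remove the deficit.

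In this paper, we ask *how many currencies a truthful mechanism needs in order to select a maximum vector without a subsidy*. The example suggests one currency per agent. This is correct for a single project, but the number grows linearly with the number of projects.

*Previous works.* Angel and Bampis [2019] study the selection of all agents with nondominated vectors. Assuming distinct values, they give an equilibria truthful mechanism and characterize its payments. We use their notions of utility, individual rationality and truthfulness. The last is in the spirit of the equilibria of Shapley [1959] for games with vector payoffs, and of maximal incentive compatibility under Knightian uncertainty [Lopomo, Rigotti and Shannon, 2021]. It does not exclude profitable lies by an agent who has her own exchange rate.

With one currency, budget balance leads to posted prices in bilateral trade [Hagerty and Rogerson, 1987]. In general domains it leads to mechanisms in which one agent is ignored and collects the leftover money [Nath and Sandholm, 2016]. The impossibility of efficient trade can be escaped with maxmin agents [de Castro and Yannelis, 2018; Wolitzky, 2016] or with income effects [Garratt and Pycia, 2015]. Those escapes rest on the agents' beliefs, whereas our mechanism uses no prior. We know of no earlier result on budget balance in the framework of Angel and Bampis.

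We borrow two ideas. The first is to make an agent the claimant of the total surplus [Groves, 1973]. The second comes from voting. Greenberg [1979] showed that, with $k$ voters and $m$ alternatives, every profile has an alternative that no $d$ voters agree to replace by another if and only if $d>(m-1)k/m$. For $d=k-n+1$, this reads $k>m(n-1)$. We show that this bound governs budget balance, with the criteria acting as voters. Our hard instances are a cardinal version of the Condorcet cycles used for such bounds.

*Our contribution.* Let $n\ge2$ agents have unrestricted signed valuations for $m$ projects.

- If $k>m(n-1)$, then for every $\varepsilon>0$ we give a deterministic, truthful, individually rational mechanism that never runs a deficit and is efficient up to $\varepsilon$. For $\varepsilon\le1$, it is exactly efficient and exactly balanced on all integer instances (Theorems 2–4).
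- If $k\le m(n-1)$, no such mechanism exists, whatever the additive loss. This remains true in expectation, and in the Bayesian sense for some independent prior (Theorem 1).
- For lotteries over deterministic, truthful, individually rational, no-deficit mechanisms, we consider the probability that the outcome is not strongly dominated by a given alternative. On integer instances, the best guarantee is exactly $\min\{1,\frac1m\lfloor\frac{k-1}{n-1}\rfloor\}$ (Theorem 5).

Restricted valuations can require fewer currencies. In a single-item auction with a strategic seller, two currencies give efficiency up to $\varepsilon$ without deficit, for any number of bidders (Proposition 2).

## 2 Problem definition

Superscripts on vectors denote coordinates. We write $e_j$ for the $j$-th unit vector and $\mathbf 1$ for the all-ones vector.

**Definition 1.** For $x,y\in\mathbb R^k$, we write $x\succeq y$ if $x^j\ge y^j$ for all $j$. We say that $x$ *dominates* $y$, written $x\succ y$, if $x\succeq y$ and $x\ne y$. We say that $x$ *strongly dominates* $y$, written $x\gg y$, if $x^j>y^j$ for all $j$.

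For a set $F$ of vectors, $MAX(F)$ consists of those that are dominated by no vector of $F$. The set $WMAX(F)$ is defined in the same way with strong domination.

In the *Maximum Surplus problem* there are $n\ge2$ agents and $m\ge1$ *projects* $1,\dots,m$. An *outcome* is a project or the status quo $0$. Agent $i$ has a private value $v_i(a)\in\mathbb R^k$ for each project $a$, and $v_i(0)=\vec0$. Negative values represent costs. The *surplus* of outcome $a$ in the instance $v=(v_1,\dots,v_n)$ is
$$w(a)=\sum_{i=1}^n v_i(a).$$
We consider two domains: all real instances and all integer instances. Bids belong to the same domain as valuations, and payments are always real.

Given bids $b$, a mechanism chooses an outcome $f(b)$ and payments $p_i(b)\in\mathbb R^k$. The utility of agent $i$ is $v_i(f(b))-p_i(b)$. We denote by $u_i$ her utility when $b=v$.

**Definition 2 (multiobjective individual rationality).** A mechanism satisfies *MIR* if $u_i\succeq\vec0$ for every instance and every agent.

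**Definition 3 (multiobjective truthfulness).** A mechanism is *truthful* if there is no instance $v$, agent $i$ and bid $b_i$ such that her utility $u_i'$ under the bids $(b_i,v_{-i})$ satisfies $u_i'\succ u_i$.

Since $v_{-i}$ is arbitrary, this is the stronger of the two notions of Angel and Bampis.

**Definition 4 (budget).** A mechanism has *no deficit* if $\sum_ip_i(v)\succeq\vec0$ for all $v$. It is *balanced* on $v$ if $\sum_ip_i(v)=\vec0$.

**Definition 5 (efficiency).** For $\varepsilon\ge0$, a mechanism is *$\varepsilon$-efficient* on $v$ if no outcome $c$ satisfies $w(c)\gg w(f(v))+\varepsilon\mathbf 1$. It is *efficient* on $v$ if this holds for $\varepsilon=0$, that is, if $w(f(v))\in WMAX(\{w(0),\dots,w(m)\})$.

When no instance is specified, these properties are required on the whole domain. We call a mechanism *valid* if it is deterministic, truthful, satisfies MIR and has no deficit.

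## 3 Preliminaries

We need three lemmas. The last two are proved in the Appendix.

**Lemma 1.** *Consider a mechanism that satisfies MIR and has no deficit.*

1. *One has $\sum_iu_i\preceq w(f(v))$. In particular $w(f(v))\succeq\vec0$, and all utilities are zero if $f(v)=0$.*
2. *If $f(b_i,v_{-i})=c$, then by bidding $b_i$ agent $i$ obtains a utility $u_i'\succeq v_i(c)-b_i(c)$.*

*Proof.* The first part follows from $\sum_iu_i=w(f(v))-\sum_ip_i(v)$. For the second, MIR on the instance $(b_i,v_{-i})$ gives $p_i(b_i,v_{-i})\preceq b_i(c)$. ∎

The next lemma says that, with few criteria, every way of sharing the surplus leaves some agent strongly dominated by some project.

**Lemma 2.** *Let $k\le q(n-1)$. There are integer vectors $y_1,\dots,y_q\succeq\mathbf 1$ with the following property. If $\bar y$ is in their convex hull, and $x_1,\dots,x_n\succeq\vec0$ satisfy $\sum_ix_i\preceq\bar y$, then $x_i\preceq y_c-\mathbf 1$ for some $i$ and $c$.*

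For a project $c$, an instance is *$c$-simple* if $w(a)\preceq-\mathbf 1$ for every project $a\ne c$. By Lemma 1, a valid mechanism chooses $c$ or $0$ on such an instance.

**Lemma 3.** *Let $v,v'$ be $c$-simple integer instances with $v_i'(c)\succeq v_i(c)+2\cdot\mathbf 1$ for all $i$. If a valid mechanism chooses $c$ on $v$, then it chooses $c$ on $v'$.*

## 4 Impossibility results

We allow randomized mechanisms here. Their outcome must be $\varepsilon$-efficient with probability one, and the other requirements can be relaxed in two ways.

- *In expectation:* Definitions 2–4 are applied to expected utilities and payments.
- *In the Bayesian sense:* valuations are drawn from a known prior. Definitions 2 and 3 are applied to an agent's expected utility given her own valuation, the others being honest. The budget constraint is only $\mathbb E[\sum_ip_i]\succeq\vec0$.

**Theorem 1.** *Let $k\le m(n-1)$ and $\varepsilon\ge0$. On either domain, no $\varepsilon$-efficient mechanism is truthful, satisfies MIR and has no deficit, even in expectation. Moreover, there is a finitely supported prior, independent across agents, under which no $\varepsilon$-efficient mechanism has these three properties in the Bayesian sense.*

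*Proof.* Take $y_1,\dots,y_m$ from Lemma 2, an integer $d>\varepsilon$, and $D=d+1$. Let $v$ be an integer instance with $w(a)=Dy_a$ for every project $a$. By $\varepsilon$-efficiency, a project is always chosen on $v$. The expected surplus is therefore $D\bar y$, with $\bar y$ in the convex hull of the $y_a$.

Let $b_{i,c}$ be the bid for which $(b_{i,c},v_{-i})$ has surplus $d\mathbf 1$ on project $c$ and $-\mathbf 1$ on the other projects. On this instance, $\varepsilon$-efficiency forces the outcome $c$. Moreover,
$$v_i(c)-b_{i,c}(c)=Dy_c-d\mathbf 1=D(y_c-\mathbf 1)+\mathbf 1.\tag{1}$$

Assume MIR and no deficit in expectation. The proof of Lemma 1 applies to expectations, so the expected utilities on $v$ are nonnegative and have sum $\preceq D\bar y$. Lemma 2 gives $i$ and $c$ with $u_i\preceq D(y_c-\mathbf 1)$. By (1), bidding $b_{i,c}$ gives agent $i$ a utility $u_i'\gg u_i$. This proves the first claim.

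For the second, let each agent $i$ independently have valuation $v_i$ with probability $1-\tau$, and $b_{i,c}$ with probability $\tau/m$ for each $c$, where $0<\tau\le1/2$. Let $U_i(\cdot)\succeq\vec0$ be her expected honest utility as a function of her valuation. The constants below depend neither on $\tau$ nor on the mechanism. The budget constraint gives
$$(1-\tau)\sum_iU_i(v_i)\preceq\mathbb E[w(f)]\preceq D\bar y+O(\tau)\mathbf 1.$$
Since $\bar y\succeq\mathbf 1$, we get $\sum_iU_i(v_i)\preceq(1+C\tau)D\bar y$ for a constant $C$. By Lemma 2, there are $i$ and $c$ with
$$U_i(v_i)\preceq(1+C\tau)D(y_c-\mathbf 1).$$

Suppose that agent $i$ has valuation $v_i$ and bids $b_{i,c}$. By independence, her expected utility is $U_i(b_{i,c})+\mathbb E[v_i(f)-b_{i,c}(f)]$. The outcome is $c$ with probability at least $(1-\tau)^{n-1}$. By (1), her expected utility is thus $\succeq D(y_c-\mathbf 1)+(1-O(\tau))\mathbf 1$. For small $\tau$, this strongly dominates $U_i(v_i)$. ∎

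Negative values are not essential to this proof, which uses finitely many valuations. One can add a large vector to every agent's value for every project, and give each project a public cost equal to $n$ times that vector.

The following proposition shows that the notions of efficiency used in the next section cannot be strengthened to $\varepsilon=0$ or to $MAX$. The argument for its first part is adapted from the proof of Theorem 3 of Angel and Bampis [2019].

**Proposition 1.** *For every $k$, no valid mechanism is efficient on all real instances. No valid mechanism on integer instances always chooses a surplus in $MAX(\{w(0),\dots,w(m)\})$.*

*Proof.* We use only $1$-simple instances. For the first claim, let $v$ have $w(1)=\mathbf 1$ and fix an agent $i$. For $t>0$, modify $v_i(1)$ so that $w(1)=t\mathbf 1$. Project $1$ is then chosen. Write the honest utility of agent $i$ as $t\mathbf 1-h_t$, so that $\vec0\preceq h_t\preceq t\mathbf 1$.

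If her valuation corresponds to $t$ and her bid to $t'$, she obtains $t\mathbf 1-h_{t'}$. Hence $h_t\succ h_{t'}$ never holds. Suppose that no $h_t$ is zero. Infinitely many terms of the sequence $h_1,h_{1/2},h_{1/3},\dots$ have the same support, and they tend to zero. One of them therefore dominates another, a contradiction. So some $h_t$ is zero, which forces $h_1=\vec0$. Every agent thus has utility $\mathbf 1$ on $v$, contradicting Lemma 1.

For the second claim, let $w(1)=3e_1$. Project $1$ is chosen, and by Lemma 1 some agent has utility $te_1$ with $t\le3/2$. If she lowers the reported surplus to $e_1$, project $1$ is still chosen and she obtains $u_i'\succeq2e_1$. ∎

## 5 A Pareto mechanism for the Maximum Surplus problem

We assume that $k>m(n-1)$ and fix $\varepsilon>0$. In our mechanism the criteria vote for projects, and each agent receives almost all the surplus in one criterion that voted for the winner. To obtain truthfulness, we subtract from the surplus a vector lying on a hyperbola, so that the possible utilities for a given project are pairwise incomparable.

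Set $\gamma=\varepsilon/(4m)$ and $\eta=\gamma/2$. Define
$$H=\Big\{g\gg\vec0:\ \prod_jg^j=\eta^k\Big\},\qquad z(a)=w(a)-a\gamma\mathbf 1\quad(1\le a\le m).$$
No vector of $H$ dominates another. The term $a\gamma$ serves to break ties.

A project $a$ is *eligible* if $z(a)\gg\vec0$ and $\prod_jz^j(a)\ge\eta^k$. This holds whenever $z(a)\succeq g$ for some $g\in H$. The *score* of an eligible project in criterion $j$ is
$$s^j(a)=z^j(a)-\frac{\eta^k}{\prod_{l\ne j}z^l(a)}\ \ge0.$$
Notice that
$$z(a)\succeq\eta\mathbf 1\ \Longrightarrow\ a\text{ is eligible and }z^j(a)-\eta\le s^j(a)<z^j(a).\tag{2}$$

An instance is *$\varepsilon$-separated* if, for every criterion $j$ and all outcomes $a,c$, either $w^j(a)=w^j(c)$ or $|w^j(a)-w^j(c)|\ge\varepsilon$. Ties are allowed, and every integer instance is $\varepsilon$-separated for $\varepsilon\le1$.

The mechanism is described in Algorithm 1, where all quantities are computed from the bids. Ties are broken in any fixed way.

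> **Algorithm 1: the Pareto mechanism $\mathcal M_\varepsilon$.**
>
> 1. If no project is eligible, choose $0$, charge nothing and stop.
> 2. Each criterion $j$ votes for an eligible project that maximizes $s^j$.
> 3. Choose a project $a$ with at least $n$ votes, and distinct criteria $j_1,\dots,j_n$ that voted for it.
> 4. If the instance is $\varepsilon$-separated, take $u_1,\dots,u_n$ from Lemma 5. Otherwise, set $u_i=s^{j_i}(a)e_{j_i}$.
> 5. Charge $p_i=b_i(a)-u_i$ to each agent $i$.

Step 3 is possible because $k>m(n-1)$. The analysis relies on the *menu* of an instance,
$$\mathcal U=\{\vec0\}\cup\{z(c)-g:\ 1\le c\le m,\ g\in H\}.$$

**Lemma 4.** *If the project $a$ maximizes $s^j$ among the eligible projects, then $s^j(a)e_j$ belongs to $z(a)-H$ and to $MAX(\mathcal U)$.*

*Proof.* The coordinates of $z(a)-s^j(a)e_j$ are positive and have product $\eta^k$. This proves the first claim.

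The zero vector does not dominate $s^j(a)e_j$. Suppose that $z(c)-g\succeq s^j(a)e_j$ with $g\in H$. Then $c$ is eligible, and $g^l\le z^l(c)$ for all $l\ne j$. Hence $g^j\ge\eta^k/\prod_{l\ne j}z^l(c)$, with equality only if $g^l=z^l(c)$ for all $l\ne j$. It follows that
$$s^j(a)\le z^j(c)-g^j\le s^j(c)\le s^j(a).$$
Equality holds throughout, so $z(c)-g=s^j(a)e_j$. ∎

**Lemma 5.** *On an $\varepsilon$-separated instance, a project $c$ is eligible if and only if $w(c)\gg\vec0$. If criterion $j$ votes for $a$, then for every other eligible project $c$,*
$$z^j(a)\ge z^j(c)+\gamma\quad\text{and}\quad w^j(a)\ge w^j(c).\tag{3}$$
*Moreover, for the project $a$ chosen in Step 3, there are vectors $u_1,\dots,u_n\succeq\vec0$ with sum $w(a)$, each belonging to $z(a)-H$ and to $MAX(\mathcal U)$.*

*Proof.* An eligible project has $w(c)\gg\vec0$. Conversely, $w(c)\gg\vec0$ implies $w(c)\succeq\varepsilon\mathbf 1$ by separation from $w(0)$. Then $z(c)\succeq\frac34\varepsilon\mathbf 1$, and (2) applies.

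For distinct projects one has $|z^j(a)-z^j(c)|\ge\gamma$. Indeed, if $w^j(a)=w^j(c)$, the difference is a nonzero multiple of $\gamma$. Otherwise it is at least $\frac34\varepsilon$ in absolute value and has the sign of $w^j(a)-w^j(c)$. If $j$ votes for $a$ and $c$ is eligible, (2) gives $z^j(a)>z^j(c)-\eta$. Since $\eta<\gamma$, (3) follows.

We now share the surplus. For $x=(x_1,\dots,x_n)\in[0,\eta]^n$, define
$$u_i^j(x)=\begin{cases}z^j(a)-x_i&\text{if }j=j_i,\\ (a\gamma+x_h)/(n-1)&\text{if }j=j_h,\ h\ne i,\\ w^j(a)/n&\text{otherwise.}\end{cases}$$
These vectors are nonnegative and sum to $w(a)$. Let $g_i(x)=z(a)-u_i(x)$. Its coordinate $j_i$ equals $x_i$. Its coordinates $j_h$, for $h\ne i$, are at least $\frac34\varepsilon-\frac14\varepsilon-\frac18\varepsilon\ge3\eta$. Its remaining coordinates are at least $\frac12\varepsilon-\frac14\varepsilon\ge\eta$. Therefore
$$\Phi_i(x)=\frac{\eta^k}{\prod_{j\ne j_i}g_i^j(x)}$$
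defines a map $\Phi$ from $[0,\eta]^n$ to $(0,\eta]^n$.

The function $\Phi_i$ does not depend on $x_i$. For $h\ne i$,
$$0\le\frac{\partial\Phi_i}{\partial x_h}=\frac{\Phi_i}{(n-1)g_i^{j_h}}\le\frac1{3(n-1)}.$$
So $\Phi$ is a contraction in the maximum norm. Let $x$ be its unique fixed point, and put $u_i=u_i(x)$. Then $g_i(x)\in H$.

Finally, suppose that $z(c)-g\succeq u_i$ with $g\in H$. Then $c$ is eligible. If $c\ne a$, then (3) gives $z^{j_i}(c)\le z^{j_i}(a)-\gamma<u_i^{j_i}$, which is impossible. So $c=a$ and $g\preceq g_i(x)$, which forces $g=g_i(x)$. As $u_i\succeq\vec0$, we conclude that $u_i\in MAX(\mathcal U)$. ∎

**Theorem 2.** *The mechanism $\mathcal M_\varepsilon$ satisfies MIR, has no deficit, and is balanced on every $\varepsilon$-separated instance.*

*Proof.* The status quo involves no payment. Otherwise, the honest utilities are the vectors $u_i\succeq\vec0$ of Step 4, and $\sum_ip_i=w(a)-\sum_iu_i$. This is zero on separated instances. On the other instances, $\sum_iu_i\preceq z(a)\preceq w(a)$ because the $j_i$ are distinct. ∎

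**Theorem 3.** *The mechanism $\mathcal M_\varepsilon$ is truthful.*

*Proof.* Fix an instance $v$, with its vectors $z(c)$ and its menu $\mathcal U$. Let agent $i$ bid $b_i$, and let $\tilde z$ be computed from $(b_i,v_{-i})$.

If the outcome is $0$, her utility is $\vec0\in\mathcal U$. If the outcome is a project $c$, then by Lemmas 4 and 5 she pays $b_i(c)-\tilde z(c)+g$ for some $g\in H$. Her true utility is then
$$v_i(c)-b_i(c)+\tilde z(c)-g=z(c)-g\in\mathcal U.$$

It remains to check that her honest utility is in $MAX(\mathcal U)$. If $v$ has an eligible project, this follows from the same two lemmas. If it has none, then no vector $z(c)-g$ is $\succeq\vec0$, so $\vec0\in MAX(\mathcal U)$. ∎

**Theorem 4.** *The mechanism $\mathcal M_\varepsilon$ is $\varepsilon$-efficient, and it is efficient on every $\varepsilon$-separated instance.*

*Proof.* Let $a$ be the outcome, so that $w(a)\succeq\vec0$. Suppose that $w(c)\gg w(a)+\varepsilon\mathbf 1$. Then $c$ is a project and $z(c)\gg w(a)+\frac34\varepsilon\mathbf 1$, so $c$ is eligible. Thus $a$ is a project, and some criterion $j$ voted for it. But (2) gives
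$$s^j(c)\ge z^j(c)-\eta>w^j(a)>s^j(a),$$
a contradiction.

On a separated instance, $w(c)\gg w(a)$ already makes $c$ eligible, by Lemma 5. Then $a$ is a project that received a vote, contradicting (3). ∎

Theorems 1–4 together give the threshold. For integer instances we use $\mathcal M_1$.

**Corollary 1.** *For $n\ge2$, $m\ge1$ and $\varepsilon>0$, the following are equivalent:*

1. *$k>m(n-1)$;*
2. *on integer instances, some valid mechanism is efficient and balanced;*
3. *on real instances, some valid mechanism is $\varepsilon$-efficient.*

On real instances that are not separated, $\mathcal M_\varepsilon$ may retain a large part of the surplus. We do not know whether this can be avoided.

We end this section with an auction in which the bidders are those of Angel and Bampis, but the seller is also strategic. There are $m$ bidders and one seller, and project $a$ sells the item to bidder $a$. The values and bids of bidder $a$ are zero on the other projects. The seller's valuation is unrestricted.

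**Proposition 2.** *In this auction, for all $k\ge2$, $m\ge1$ and $\varepsilon>0$, there is a valid mechanism that is $\varepsilon$-efficient, and efficient on $\varepsilon$-separated instances.*

*Proof.* If no project is eligible, choose $0$ and charge nothing. Otherwise choose an eligible project $a$ that maximizes $s^1$. For each $c$, let $\sigma_c$ be the largest score $s^1$ of an eligible project other than $c$, or $0$ if there is none.

Since $\sigma_a\le s^1(a)$, the vector $z(a)-\sigma_ae_1$ is $\succeq$ a vector of $H$. So there is a unique $t\ge0$ with $z(a)-\sigma_ae_1-te_2\in H$. Set the payments so that, according to the bids, the seller has utility $s^1(a)e_1$, bidder $a$ has utility $te_2$, and the others have zero. MIR holds, and there is no deficit since these utilities have sum $\preceq z(a)$. The proof of Theorem 4 applies, since it needs only one vote for $a$. The proof of Theorem 3 applies to the seller.

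Bidder $c$ cannot change $\sigma_c$. Whatever she bids, her utility is zero or lies in $z(c)-\sigma_ce_1-H$, a set of pairwise incomparable vectors. If she wins honestly, her utility is in this set and is $\succeq\vec0$, so no lie dominates it. Suppose that she loses honestly and that $z(c)-\sigma_ce_1-g\succ\vec0$ for some $g\in H$. Then $c$ is eligible, so there is a winner $a\ne c$ and $\sigma_c=s^1(a)$. Thus $z(c)-g\succ s^1(a)e_1$, contradicting Lemma 4. ∎

## 6 A randomized Pareto mechanism below the threshold

We return to unrestricted valuations and let $k$ be arbitrary. A *universally valid* mechanism is a probability distribution over valid mechanisms. It is *$(\rho,\varepsilon)$-efficient* if, for every instance $v$ and every outcome $c$,
$$\Pr\big[w(c)\gg w(f(v))+\varepsilon\mathbf 1\big]\le1-\rho.$$
Put
$$r=\min\Big\{m,\Big\lfloor\frac{k-1}{n-1}\Big\rfloor\Big\}.$$
By Corollary 1, this is the largest number of projects, up to $m$, that a deterministic mechanism can handle. Algorithm 2 discards the others at random, and we show that this is optimal.

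> **Algorithm 2: the randomized Pareto mechanism $\mathcal M'_\varepsilon$.**
>
> 1. If $r=0$, choose $0$, charge nothing and stop.
> 2. Draw a uniformly random set of $r$ projects, independently of the bids.
> 3. Run $\mathcal M_\varepsilon$ on these projects only.

**Theorem 5.** *For $\varepsilon>0$, the mechanism $\mathcal M'_\varepsilon$ is universally valid and $(r/m,\varepsilon)$-efficient. On integer instances, $\mathcal M'_1$ is balanced and $(r/m,0)$-efficient. Conversely, on either domain and for every $\varepsilon\ge0$, a universally valid $(\rho,\varepsilon)$-efficient mechanism has $\rho\le r/m$.*

*Proof.* We have $k>r(n-1)$, and each project is drawn with probability $r/m$. The positive claims thus follow from Theorems 2–4.

For the converse we may assume that $r<m$, so that $k\le(r+1)(n-1)$. We use only integer instances. The idea is that Lemma 2 prevents a valid mechanism from serving $r+1$ projects at once. A random shift lets us compare the different instances involved.

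*The instances.* For an integer $d\ge1$ and a project $c$, let $F(c,d)$ be the instance in which every agent values $c$ at $d\mathbf 1$ and the other projects at $-\mathbf 1$.

For each set $R$ of $r+1$ projects, fix vectors $(y_a)_{a\in R}$ given by Lemma 2. In the instance $G(R,d)$, agent $1$ values each $a\in R$ at $2nd\,y_a$ and the other projects at $-\mathbf 1$. The other agents have zero values. For an agent $i$ and $c\in R$, obtain $G(R,d,i,c)$ from $G(R,d)$ by changing only the valuation of $i$, so that all surpluses equal those of $F(c,d)$. There is an integer $C\ge3$, independent of $d$, such that every entry of every $G(R,d,i,c)$ is at most $Cd-2$.

Let $X$ be a random instance, independent of the mechanism, defined as follows. The entries of agents $1,\dots,n-1$ are independent and uniform in $\{1,\dots,T\}$. The entries of agent $n$ make all surpluses zero. If two fixed integer instances $v,v'$ have the same surpluses, then $X+v$ and $X+v'$ are uniform on two boxes of the same lattice that differ by a fixed translation. The total variation distance between their laws is therefore $o(1)$ as $T\to\infty$.

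Over the randomness of both $X$ and the mechanism, define the events
$$A(c,d)=\{f(X+F(c,d))=c\},\qquad B(R,d,i,c)=\{f(X+G(R,d,i,c))=c\}.$$
Both instances are $c$-simple and have the same surpluses. Lemma 3 and the previous observation give
$$A(c,d)\cup B(R,d,i,c)\subseteq A(c,Cd),\qquad \Pr[B(R,d,i,c)]=\Pr[A(c,d)]+o(1).\tag{4}$$

*For each $R$, some event $B(R,d,i,c)$ fails.* Fix $X$ and a valid mechanism. On $X+G(R,d)$ the outcome is in $R\cup\{0\}$, so the utilities have sum $\preceq2nd\,y_a$ for some $a\in R$. Lemma 2 gives an agent $i$ and $c\in R$ with $u_i\preceq2nd(y_c-\mathbf 1)$. If $B(R,d,i,c)$ held, then by Lemma 1 this agent could obtain $u_i'\succeq2nd\,y_c-nd\mathbf 1\gg u_i$.

*Counting.* Let $\varphi(d)=\sum_c\Pr[A(c,d)]$, and let $Z$ be the number of projects $c$ for which $A(c,Cd)$ holds. If $Z>r$, choose $R$ among these projects. Some event $A(c,Cd)\setminus B(R,d,i,c)$ then occurs. By (4) and a union bound over $R$, $i$ and $c$,
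$$\Pr[Z>r]\le n2^m\big(\varphi(Cd)-\varphi(d)\big)+o(1).$$
Consequently,
$$\varphi(Cd)=\mathbb E[Z]\le r+mn2^m\big(\varphi(Cd)-\varphi(d)\big)+o(1).\tag{5}$$

If $d>\varepsilon$, then on $X+F(c,d)$ every outcome $a\ne c$ satisfies $w(c)\gg w(a)+\varepsilon\mathbf 1$. Hence $\varphi(d)\ge m\rho$ for all $d>\varepsilon$. Fix an integer $d_0>\varepsilon$, and average (5) over $d=d_0,Cd_0,\dots,C^{q-1}d_0$. The differences telescope and $0\le\varphi\le m$, so
$$m\rho\le r+\frac{m^2n2^m}{q}+o(1).$$
Letting $T\to\infty$ and then $q\to\infty$ gives $\rho\le r/m$. ∎

Averages of incomparable vectors can be comparable. Universal validity therefore does not automatically give truthfulness in expectation, nor does validity automatically give Bayesian truthfulness. We leave open the best $\rho$ for truthfulness in expectation below the threshold, and the Bayesian problem above it.

## A Appendix

**Proof of Lemma 2.** Assign to each criterion $j$ a label $\chi(j)\in\{1,\dots,q\}$, using each label at most $n-1$ times. Let $\pi(a,j)\in\{0,\dots,q-1\}$ be the residue of $a-\chi(j)$ modulo $q$. Put $K=2q$ and $L=2K^q$, and define
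$$y_a^j=L-K^{\pi(a,j)}.$$
Then $L/2+1\le y_a^j<L$.

Write $\bar y=\sum_a\lambda_ay_a$ as a convex combination, and choose $a$ with $\lambda_a\ge1/q$. Let $c$ be the predecessor of $a$ modulo $q$.

If $\chi(j)\ne a$, then $\pi(a,j)=\pi(c,j)+1$. For every agent $i$ we get
$$x_i^j\le\bar y^j\le L-\frac{K^{\pi(a,j)}}q=L-2K^{\pi(c,j)}\le y_c^j-1.$$

If $\chi(j)=a$, then at most one agent has $x_i^j>L/2$, since $\bar y^j<L$. There are at most $n-1$ such criteria. Some agent $i$ therefore has $x_i^j\le L/2\le y_c^j-1$ in all of them. For this agent, $x_i\preceq y_c-\mathbf 1$. ∎

**Proof of Lemma 3.** First consider two $c$-simple instances that differ only in the valuation of agent $i$, whose value for $c$ is larger in every coordinate in the second. Suppose that $c$ is chosen on the first and $0$ on the second. On the second, her honest utility is $\vec0$. By Lemma 1, bidding her first valuation gives her a utility $\gg\vec0$, contradicting truthfulness. So the choice of $c$ is preserved by such a step.

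Now define $v''$ by $v_i''(c)=v_i(c)+\mathbf 1$ and, for $a\ne c$, by taking the coordinatewise minimum of $v_i(a)$ and $v_i'(a)$. Move from $v$ to $v''$, and then from $v''$ to $v'$, one agent at a time. On the projects $a\ne c$, the intermediate values are bounded above by those of $v$ in the first phase and by those of $v'$ in the second. All intermediate instances are therefore $c$-simple, and every step is of the above form. ∎
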